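\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\toD}{\overset{\mathrm{D}}{\to}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{Weak Convergence of the Conditional Expert\\
Kaplan--Meier Estimator by Riemann Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the functional central limit theorem of Bladt and
Dinesen for the conditional expert Kaplan--Meier estimator. The estimation
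error is exactly an integral against one sum of independent random measures.
A fourth-moment bound replaces this integral by a Riemann sum, to which
Lindeberg's theorem applies. No entropy bound, functional delta method or
martingale limit theorem is used, and all time distributions may have atoms.
The theorem needs a correction: its printed hypotheses do not imply its
conclusion, as three examples show. Under those hypotheses we prove that the
conclusion holds if and only if the mean and variance of the sum have the
appropriate limits. The proof therefore covers every case in which the
original assertion is true.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62N02, 60F17.\\
\textbf{Keywords and phrases:} Right-censoring, expert information, Beran
estimator, weak convergence.

\section{Introduction}

A recorded loan default, or a recorded end of a disability spell, may later
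turn out to be false. Bladt and Furrer~\cite{BF1} handle such contamination
by letting an expert decide which events the Kaplan--Meier estimator should
count. Bladt and Dinesen~\cite{BD} add covariates through the kernel weights
of Beran~\cite{Beran}. Their main result, \cite[Theorem~4.2]{BD}, asserts
Gaussian process limits for the resulting estimators of the cumulative hazard
and the distribution function. That theorem is the subject of this paper.

The proof in~\cite{BD} linearizes two Nadaraya--Watson ratios, finds their
joint limit with the bracketing central limit theorem for triangular arrays,
applies the functional delta method to the hazard map and the product
integral, and takes the covariance from the theory without covariates. We
avoid each of these steps. The denominators of the ratios cancel, so there is
only one process to study. The errors are exact integrals against it, so
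nothing has to be linearized. One Riemann sum then gives the convergence and
identifies the limit as a time-changed Brownian motion. Beyond the basic facts
on weak convergence, the inputs are symmetrization, Doob's inequality,
Lindeberg's theorem and the continuity of Brownian paths.

The theorem cannot be proved exactly as printed, because in that form it is
false. The argument in~\cite{BD} uses two bias bounds uniformly in time,
although its hypotheses give them only pointwise. It also uses the mean of the
judgments under the squared kernel, which its hypotheses do not determine.
Each of these three points admits a counterexample. We keep the hypotheses and
the conclusion of~\cite{BD} and add a moment condition which we show to be
necessary as well as sufficient (Theorem~\ref{main}). The three properties
just mentioned imply this condition (Corollary~\ref{cor}).

Weak convergence of the Beran estimator goes back to
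Dabrowska~\cite{Dabrowska}, and martingale methods for conditional hazards
were developed in~\cite{MU}. For a general expert the process studied here
need not be a martingale. The proof closest to that of~\cite{BD} is
in~\cite{BF2}, which treats multi-state models by bracketing, Skorokhod
representation and the delta method. Escobar-Bach and Goudet~\cite{EG} allow
generalized censoring indicators, using an asymptotic representation under
H\"older conditions that exclude atoms. Our ingredients are classical. The
integral identity is the Duhamel equation~\cite{Gill,GJ}, already applied to
expert estimators in~\cite{BF1,BD}. The maximal inequality follows the
symmetrization method of Marcus and Zinn~\cite{MZ}. Approximating a Stieltjes
integral by step functions is the Helly--Bray argument, versions of which
underlie~\cite{BC,GJ}, and the passage to the limit is that
of~\cite[Theorem~3.2]{Bill}. Our contribution is to let this one approximation
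carry the whole proof, together with the necessity statement and the examples.

Section~\ref{setup} defines the estimator and derives the integral identities.
Section~\ref{results} states the results, and Section~\ref{conclusion}
summarizes. Appendix~\ref{appA} contains the complete convergence proof.
Appendix~\ref{appB} proves necessity and verifies the examples.

\section{The conditional expert Kaplan--Meier estimator}\label{setup}

We first recall the model of~\cite{BD} and then express both estimation errors
through a single random measure.

\subsection{Preliminaries}

Let $X\in(0,\infty)$ be the event time, let $Y,C\in[0,\infty]$ be the
contamination and censoring times, and put $W=X\wedge Y\wedge C$. The
covariate $Z\in\mathbb{R}^k$ has density $g$. Write
\[
F(t|x)=P(X\le t\mid Z=x),\qquad H(t|x)=P(W\le t\mid Z=x),
\]
\[
H_1(t|x)=P(W\le t,\,W=X\mid Z=x).
\]
Fix $z$ with $g(z)>0$ and $0\le\theta<H^{-1}(1|z)$, and omit the argument $z$.
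Put $S=1-F$ and $\bar H(t)=1-H(t-)$. If $X$ and $Y\wedge C$ are conditionally
independent given $Z$, the cumulative hazard $\Lambda$ of $F$ satisfies
\[
\mathrm{d}H_1=\bar H\dd\Lambda,\qquad \mathrm{d}S=-S_-\dd\Lambda
\qquad\text{on }[0,\theta],
\]
where $S_-(t)=S(t-)$. On this interval $S$, $\bar H$ and
$\bar H(1-\Delta\Lambda)=\bar H-\Delta H_1$ all lie between $1-H(\theta)>0$
and $1$.

The $n$th sample consists of independent triples $(W_m,Z_m,\eta_m)$,
$1\le m\le n$. Here $(W_m,Z_m)$ is distributed as $(W,Z)$, and
$\eta_m\in\{0,1\}$ is the expert's judgment of whether $W_m$ is a true event.
The law of the triple may depend on both $n$ and $m$. The kernel $K$ is a
bounded probability density on $\mathbb{R}^k$ with compact support and mean
zero. The bandwidth matrices $B_n$ are non-singular with non-negative entries,
and their absolute determinants satisfy $|B_n|\to0$ and $n|B_n|\to\infty$. Set
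\[
a_n=\sqrt{n|B_n|},\qquad
w_m=\frac{K(B_n^{-1}(Z_m-z))}{a_n^2\,g(z)},\qquad
\kappa=\frac1{g(z)}\int K^2(u)\dd u .
\]

We identify a signed measure $\mu$ with the function $\mu(t)=\mu([0,t])$. The
letters $I,J$ denote intervals of any type, including single points, and
\[
\|\mu\|_I=\sup_{J\subseteq I}|\mu(J)|,\qquad \|\mu\|=\|\mu\|_{[0,\theta]}.
\]
For a function $h$ on $[0,\theta]$, let $\TV_I(h)$ be its total variation on
$I$ and let $|h|_v=\sup|h|+\TV_{[0,\theta]}(h)$. This norm is
submultiplicative. Constants $c$ may change from line to line but do not
depend on $n$, on intervals or on partitions. Weak convergence is in
$\ell^\infty([0,\theta])$, in the sense of~\cite{VW}, with tight limits.

\subsection{The estimation error as an integral}

\begin{definition}[The estimators]
Let
\[
N(t)=\sum_{m=1}^n w_m\eta_m1_{(W_m\le t)},\qquad
R(t)=\sum_{m=1}^n w_m1_{(W_m\ge t)}.
\]
The conditional expert Nelson--Aalen and Kaplan--Meier estimators are
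\[
\hat\Lambda(t)=\int_{[0,t]}\frac{\mathrm{d}N}{R},\qquad
1-\hat F(t)=\hat S(t)=\prod_{s\le t}\bigl(1-\Delta\hat\Lambda(s)\bigr).
\]
\end{definition}

These are the estimators of~\cite[Definition~2.2]{BD}. There both $N$ and $R$
are divided by $R(0)$, which cancels. Define the signed measure
\begin{equation}\label{M}
M_n(J)=a_n\Bigl(N(J)-\int_JR\dd\Lambda\Bigr)
=\sum_{m=1}^na_nw_m\bigl\{\eta_m1_{(W_m\in J)}-\Lambda(J\cap[0,W_m])\bigr\}
\end{equation}
on $[0,\theta]$. Since $\mathrm{d}\hat S=-\hat S_-\dd\hat\Lambda$ and
$\mathrm{d}(1/S)=\mathrm{d}\Lambda/S$, the product rule gives
$\mathrm{d}(\hat S/S)=-(\hat S_-/S)\dd(\hat\Lambda-\Lambda)$. Hence, whenever
$R(\theta)>0$,
\begin{equation}\label{exact}
a_n(\hat\Lambda-\Lambda)(t)=\int_{[0,t]}\frac1R\dd M_n,\qquad
\frac{a_n(\hat F-F)(t)}{S(t)}=\int_{[0,t]}\frac{\hat S_-}{SR}\dd M_n .
\end{equation}
The variance of $M_n$ will be compared with the measure
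\[
\mathrm{d}V=\kappa(1-\Delta\Lambda)\dd H_1 .
\]
Note that $c^{-1}\dd\Lambda\le\mathrm{d}V\le c\dd\Lambda$ on $[0,\theta]$.

\section{Functional weak convergence}\label{results}

The following list collects the hypotheses of~\cite[Theorem~4.2]{BD}. The last
item is the expert quality condition of that theorem, divided by $g(z)$.

\begin{assumptions}[Weak convergence]\label{ass}\leavevmode
\begin{enumerate}
\item $a_n(\max_{i,j}B_n(i,j))^2\to0$.
\item $g$, $H(t|\cdot)$ and $H_1(t|\cdot)$ are $C^2$ for every $t\ge0$.
\item $X$ and $Y\wedge C$ are conditionally independent given $Z$.
\item $a_n(\E N(t)-H_1(t))\to0$ for every $t\ge0$.
\end{enumerate}
\end{assumptions}

\begin{theorem}[Functional weak convergence]\label{main}
Under Assumptions~\ref{ass}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\|\E M_n\|\to0$, and $\Var M_n(J)\to V(J)$ for every interval
$J\subseteq[0,\theta]$.
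\item[(ii)] $a_n(\hat\Lambda-\Lambda)\toD\mathbb{L}$, the centered Gaussian
process with
\[
\Cov(\mathbb{L}(s),\mathbb{L}(t))
=\kappa\int_{[0,s\wedge t]}\frac{1-\Delta\Lambda}{\bar H}\dd\Lambda .
\]
\item[(iii)] $a_n(\hat F-F)\toD\mathbb{Z}$, the centered Gaussian process with
\[
\Cov(\mathbb{Z}(s),\mathbb{Z}(t))
=\kappa S(s)S(t)\int_{[0,s\wedge t]}
\frac{\mathrm{d}\Lambda}{\bar H(1-\Delta\Lambda)} .
\]
\end{enumerate}
\end{theorem}

Statements (ii) and (iii) are the conclusion of~\cite[Theorem~4.2]{BD}. The
next result gives that theorem with its implicit requirements written out.

\begin{corollary}[Sufficient conditions]\label{cor}
Let Assumptions~\ref{ass} hold, and suppose that
\begin{align}
a_n\sup_{t\le\theta}|\E N(t)-H_1(t)|&\to0,\label{U1}\\
a_n\sup_{t\le\theta}|\E R(t)-\bar H(t)|&\to0,\label{U2}\\
a_n^2\sum_m\E\bigl[w_m^2\eta_m1_{(W_m\le t)}\bigr]&\to\kappa H_1(t)
\quad\text{for every }t\le\theta.\label{K2}
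\end{align}
Then (i), (ii) and (iii) hold.
\end{corollary}

\begin{remark}
All three limits are used in~\cite{BD}. The proof of Lemma~B.2 there derives
\eqref{U1} from its pointwise version through a lemma on monotone functions,
but the rescaled bias need not be monotone. The same step is reused for
\eqref{U2}. The limit \eqref{K2} enters when Lemma~B.1 there, which concerns
an iid sequence, is applied to the array of judgments.

The three limits hold in the usual setting. Suppose that
$P(W_m\le t,\eta_m=1\mid Z_m)=H_1(t|Z_m)$, as for the unbiased expert
of~\cite[Remark~3.3]{BD}. Then \eqref{K2} follows from \eqref{kernel} below.
If also the first two derivatives of $H(t|\cdot)$ and $H_1(t|\cdot)$ are
bounded near $z$ uniformly in $t\le\theta$, Taylor's formula in \eqref{kernel}
bounds both biases by $c(\max_{i,j}B_n(i,j))^2$. This gives \eqref{U1} and
\eqref{U2}.
\end{remark}

\begin{example}[None of the three conditions can be dropped]\label{ex}
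Take $k=1$, $z=0$, $\theta=1/2$, $K(u)=(1-|u|)_+$ and $B_n=n^{-1/3}$, so that
$a_n=n^{1/3}$. Let $g$ be smooth and equal to $1$ near $0$, and let
$C=\infty$. Given $Z$, let $X$ and $Y$ be independent with hazard measures
$\mathrm{d}H_1/(1-H)$ and $\mathrm{d}(H-H_1)/(1-H)$. For $0\le t\le1$ we take
$H_1(t|x)=t/2$ and, except in (b), $H(t|x)=t$.
\begin{enumerate}
\item[(a)] Put $e_n=a_n^{-1/2}$. The expert reports $1$ if $W_m\le e_n$,
reports $0$ if $e_n<W_m\le2e_n$, and otherwise reports the true indicator
$1_{(W_m=X_m)}$.
\item[(b)] The expert always reports the true indicator. Let $H(t|0)=t$ and
\[
H(t|x)=t+\rho(x)\psi\bigl(t/\rho(x)\bigr),\qquad x\ne0 .
\]
Here $\psi\ge0$ is smooth, non-zero and supported in $[1,2]$, with
$|\psi'|\le1/2$. The function $\rho\colon\mathbb{R}\setminus\{0\}\to(0,1/4]$
is smooth and equals $|x|^{1/4}$ near $0$.
\item[(c)] The expert reports $\eta_m=1_{(|Z_m|\le qB_n)}$, where
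$\int_{-q}^qK=1/2$.
\end{enumerate}
Assumptions~\ref{ass} hold in each case. Cases (a), (b) and (c) violate only
\eqref{U1}, \eqref{U2} and \eqref{K2}, respectively, and in each of them both
(ii) and (iii) fail. The verification is in Appendix~\ref{appB}.
\end{example}

\section{Conclusion}\label{conclusion}

The Gaussian limits of the conditional expert estimators are governed by the
first two moments of the measure $M_n$. A Riemann sum reduces the functional
statement to the finite-dimensional central limit theorem, with or without
atoms. The examples show what this demands in applications: the bias must be
controlled uniformly in time, and judgments that vary across the smoothing
window can change the variance even when they cause no bias.

\appendix

\section{Weak convergence}\label{appA}

Assumptions~\ref{ass} are in force throughout. Lemma~\ref{max} bounds the
oscillation of $M_n$, Lemma~\ref{riemann} is the Riemann sum argument, and
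Lemma~\ref{risk} finds the limit of $R$.

Since $a_n\to\infty$, the first assumption gives $B_n\to0$. For bounded
continuous $f$, a change of variables therefore yields
\begin{equation}\label{kernel}
\sum_m\E[w_mf(Z_m)]=\int K(u)\frac{(fg)(z+B_nu)}{g(z)}\dd u\to f(z),\qquad
a_n^2\sum_m\E[w_m^2f(Z_m)]\to\kappa f(z).
\end{equation}
In particular $\E w_m\le c/n$. Also $0\le a_n^2w_m\le c$, because $K$ is
bounded.

\begin{lemma}[Fourth moments]\label{max}
For all $s\le\theta$ and $I\subseteq[0,\theta]$,
\[
\E|R(s)-\E R(s)|^4\le ca_n^{-4},\qquad
\E\|M_n-\E M_n\|_I^4\le c\bigl\{(\E N(I))^2+\Lambda(I)^4+a_n^{-2}\bigr\}.
\]
\end{lemma}

\begin{proof}
Put $x_m=a_nw_m\eta_m1_{(W_m\in I)}$, and let $\sigma_m$ be independent fair
signs, independent of the data. Symmetrization, that is, Jensen's inequality
with an independent copy of the sample~\cite[Section~2.3]{VW}, gives
\[
\E\|a_n(N-\E N)\|_I^4
\le16\,\E\sup_{J\subseteq I}\Bigl|\sum_m\sigma_mx_m1_{(W_m\in J)}\Bigr|^4 .
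\]
Condition on the data and sort the indices by $W_m$. Each sum on the right is
then a difference of two partial sums of $\sum\sigma_mx_m$. By Doob's $L^4$
inequality, the largest absolute partial sum has fourth moment at most
$(4/3)^4\,\E_\sigma(\sum\sigma_mx_m)^4\le c(\sum x_m^2)^2$. Now
$\sum x_m^2\le cN(I)$ and $\Var N(I)\le\sum\E w_m^2\le ca_n^{-2}$, so
\[
\E\|a_n(N-\E N)\|_I^4\le c\,\E[N(I)^2]\le c\bigl\{(\E N(I))^2+a_n^{-2}\bigr\}.
\]
The same calculation with $\eta_m=1$ and $I=[s,\infty)$ gives the first claim.
Minkowski's inequality then yields
$\E(a_n\int_I|R-\E R|\dd\Lambda)^4\le c\Lambda(I)^4$, and the second claim
follows from \eqref{M}.
\end{proof}

For a finite signed measure $\mu$, a function $h$ of bounded variation and
$s\in I$, we have
\begin{equation}\label{parts}
\Bigl|\int_Ih\dd\mu-h(s)\mu(I)\Bigr|\le\TV_I(h)\,\|\mu\|_I .
\end{equation}
For monotone $h$ this follows by integrating over the level sets of $h-h(s)$,
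which are intervals. The Jordan decomposition gives the general case.

Let $\nu$ be a finite measure on $[0,\theta]$. For each $\varepsilon>0$ fix
points $0=t_0<\dots<t_l=\theta$ with $\nu((t_{j-1},t_j))\le\varepsilon$. We
call the singletons $\{t_j\}$ and the open intervals $(t_{j-1},t_j)$
\emph{cells}, and put
\[
\omega_\varepsilon(\mu)=\max_j\|\mu\|_{(t_{j-1},t_j)} .
\]
Let $\beta$ be a standard Brownian motion.

\begin{lemma}[Riemann sums]\label{riemann}
Let $\mu_n$ be random signed measures on $[0,\theta]$ such that
\begin{enumerate}
\item[(a)] for each $\varepsilon$, the masses $\mu_n(I)$ of the cells converge
jointly in law to independent $\mathcal N(0,\nu(I))$ variables;
\item[(b)] $\lim_{\varepsilon\to0}\limsup_n
\E[1\wedge\omega_\varepsilon(\mu_n)]=0$.
\end{enumerate}
Let $h_n$ be random functions with $P(|h_n|_v\le c)\to1$. Suppose that
$h_n(s)\to h(s)$ in probability for $\nu$-almost every $s$, where $h$ is
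non-random and $|h|_v<\infty$. Then
\[
\int_{[0,\cdot]}h_n\dd\mu_n\toD\beta\circ\tau,\qquad
\tau(t)=\int_{[0,t]}h^2\dd\nu .
\]
\end{lemma}

\begin{proof}
Choose a point $s_I$ in each cell $I$, taking one at which $h_n$ converges to
$h$ if $\nu(I)>0$. Put
\[
T_n(t)=\int_{[0,t]}h_n\dd\mu_n,\qquad
T_n^\varepsilon(t)=\sum_{I\subseteq[0,t]}h_n(s_I)\mu_n(I),\qquad
\tau^\varepsilon(t)=\sum_{I\subseteq[0,t]}h(s_I)^2\nu(I),
\]
where the sums run over cells. By (a) and Slutsky's lemma, the finitely many
terms $h_n(s_I)\mu_n(I)$ converge jointly to independent
$\mathcal N(0,h(s_I)^2\nu(I))$ variables. (If $\nu(I)=0$, the boundedness of
$h_n$ suffices.) Hence $T_n^\varepsilon\toD\beta\circ\tau^\varepsilon$.

The interval $[0,t]$ consists of whole cells and at most one part of an open
cell. Singletons cause no error in the Riemann sums. Applying \eqref{parts} to
the other pieces and adding gives
\[
\sup|T_n-T_n^\varepsilon|\le|h_n|_v\,\omega_\varepsilon(\mu_n),\qquad
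\sup|\tau-\tau^\varepsilon|\le|h^2|_v\,\varepsilon .
\]
For bounded Lipschitz $\varphi$ on $\ell^\infty([0,\theta])$ it follows that
\[
\limsup_n|\E^*\varphi(T_n)-\E\varphi(\beta\circ\tau)|
\le c\limsup_n\E[1\wedge\omega_\varepsilon(\mu_n)]
+c\,\E\bigl[1\wedge\sup|\beta\circ\tau^\varepsilon-\beta\circ\tau|\bigr].
\]
The right side vanishes as $\varepsilon\to0$, by (b) and the uniform
continuity of $\beta$ on compact sets. The limit $\beta\circ\tau$ is tight,
being a continuous image of $\beta\in C[0,\tau(\theta)]$. Convergence of
expectations for all bounded Lipschitz $\varphi$ is equivalent to weak
convergence~\cite[Theorem~1.3.4]{VW}, so the proof is complete.
\end{proof}

\begin{lemma}[The at-risk process]\label{risk}
With probability tending to one, $(1-H(\theta))/2\le R\le2$ on $[0,\theta]$.
If $\|\E M_n\|$ is bounded, then $R(s)\to\bar H(s)$ in probability for
$V$-almost every $s$.
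\end{lemma}

\begin{proof}
By Lemma~\ref{max} and the monotonicity of $R$, it suffices to study
$r_n=\E R$. By \eqref{kernel}, $r_n(0)\to1$ and $r_n(t+)\to1-H(t)$ for every
$t$. This gives the first claim. By monotonicity it also gives
$r_n(s)\to\bar H(s)$ at $s=0$ and wherever $H$ is continuous. Only countably
many points remain, so it is enough to treat an atom $s>0$ of $\Lambda$. For
$t<s$, the fourth assumption yields
\[
\int_{(t,s]}(r_n-\bar H)\dd\Lambda=(\E N-H_1)((t,s])-a_n^{-1}\E M_n((t,s])\to0 .
\]
Thus $\Delta\Lambda(s)\limsup_n|r_n(s)-\bar H(s)|\le c\Lambda((t,s))$. Let
$t\uparrow s$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main}} (Sufficiency)]
Assume (i). We apply Lemma~\ref{riemann} with $\mu_n=M_n$ and $\nu=V$. For
nested intervals $I\subseteq J$ containing $0$,
\[
2\Cov(M_n(I),M_n(J))=\Var M_n(I)+\Var M_n(J)-\Var M_n(J\setminus I)\to2V(I).
\]
By bilinearity, $\Cov(M_n(I),M_n(J))\to V(I\cap J)$ for all intervals. The
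means tend to zero, and the summands in \eqref{M} are independent and bounded
by $c/a_n\to0$. Lindeberg's theorem gives (a). Next,
$\E N(I)=\int_I\E R\dd\Lambda+o(1)\le cV(I)+o(1)$. Summing Lemma~\ref{max}
over the open cells therefore gives (b):
\[
\limsup_n\E\,\omega_\varepsilon(M_n)^4
\le c\sum_jV((t_{j-1},t_j))^2\le c\,\varepsilon .
\]

By Lemma~\ref{risk}, with probability tending to one \eqref{exact} holds and
both of its integrands are products of monotone functions bounded by $c$.
Their norms $|\cdot|_v$ are then bounded. Since $\|M_n\|=O_P(1)$ by
Lemma~\ref{max}, \eqref{exact} and \eqref{parts} show that
$\sup|\hat S-S|=O_P(1/a_n)$. So at $V$-almost every point the two integrands
converge in probability to
\begin{equation}\label{limits}
h=\frac1{\bar H}\qquad\text{and}\qquad
h=\frac{S_-}{S\bar H}=\frac1{\bar H(1-\Delta\Lambda)},
\end{equation}
respectively. By Lemma~\ref{riemann}, each integral converges weakly to the
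centered Gaussian process with covariance
\[
\int_{[0,s\wedge t]}h^2\dd V
=\kappa\int_{[0,s\wedge t]}h^2\,\bar H(1-\Delta\Lambda)\dd\Lambda .
\]
This is (ii) and, after multiplication by $S$, (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}} (Sufficient conditions)]
We verify (i). By \eqref{U1} and \eqref{U2},
\[
\E M_n(J)=a_n(\E N-H_1)(J)-a_n\int_J(\E R-\bar H)\dd\Lambda\to0
\]
uniformly in $J$. Now fix $J$ and put $A(w)=\Lambda(J\cap[0,w])$. Let
$Q_n=a_n^2\sum_m\E[w_m^21_{(W_m\in\,\cdot\,)}]$, and define $Q_{n1}$ in the
same way with the extra factor $\eta_m$. The squared means of the summands in
\eqref{M} add up to at most $ca_n^2/n\to0$. Expanding the squares gives
\begin{equation}\label{var}
\Var M_n(J)=\int_J(1-2A)\dd Q_{n1}+\int A^2\dd Q_n+o(1).
\end{equation}
By \eqref{kernel} and \eqref{K2}, $Q_n\to\kappa H$ and $Q_{n1}\to\kappa H_1$
on the sets $[0,t]$ with $t\le\theta$, and the total mass of $Q_n$ tends to
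$\kappa$. The convergence extends to $[0,t)$, because both measures give
$[s,t)$ mass at most $c\,\E[R(s)-R(t)]\to cH([s,t))$, which vanishes as
$s\uparrow t$. Since $A$ is a uniform limit of step functions that are
constant beyond $\theta$, we may pass to the limit in \eqref{var}. Finally,
Fubini's theorem gives
\[
\int A^2\dd H=\int\bar H\dd(A^2)=\int_J(2A-\Delta\Lambda)\dd H_1 .
\]
The limit is therefore $\kappa\int_J(1-\Delta\Lambda)\dd H_1=V(J)$.
\end{proof}

\section{Necessity and counterexamples}\label{appB}

Necessity follows by inverting \eqref{exact} and using Lemma~\ref{riemann}
once more. The examples then reduce to moment calculations.

\begin{proof}[\textbf{Proof of Theorem~\ref{main}} (Necessity)]
Assume (ii) or (iii). Let $h_n$ be the corresponding integrand in
\eqref{exact}, set to $1$ if $R(\theta)=0$, and let $h$ be the corresponding
function in \eqref{limits}. Put $\mathrm{d}\mu_n=h_n\dd M_n$ and
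$\mathrm{d}\nu=h^2\dd V$. The hypothesis says that $\mu_n\toD\beta\circ\nu$.
All paths lie in the closed subspace of c\`adl\`ag functions, where interval
masses and $\omega_\varepsilon$ are $2$-Lipschitz functionals. The continuous
mapping theorem and the continuity of $\beta$ thus give (a) and (b) of
Lemma~\ref{riemann}.

We have $P(|1/h_n|_v\le c)\to1$ by the first part of Lemma~\ref{risk} and, in
case (iii), because $\sup|\hat S-S|\to0$ in probability. Hence
$\|M_n\|=O_P(1)$ by \eqref{parts}. Lemma~\ref{max} now forces $\|\E M_n\|$ to
be bounded, and so $\sup_n\E\|M_n\|^4<\infty$. By the second part of
Lemma~\ref{risk}, $1/h_n\to1/h$ in probability at $\nu$-almost every point.
Lemma~\ref{riemann}, applied to $1/h_n$, gives $M_n\toD G=\beta\circ V$.

Under weak convergence to a tight limit, expectations converge uniformly over
test functions with a common bound and Lipschitz
constant~\cite[Section~1.12]{VW}. Writing $G(J)$ for the increment of $G$ over
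$J$, we get
\[
\sup_J|\E\varphi(M_n(J))-\E\varphi(G(J))|\to0
\]
for each bounded Lipschitz $\varphi\colon\mathbb{R}\to\mathbb{R}$. By
truncation and the bound on fourth moments, this extends to $\varphi(x)=x$ and
$\varphi(x)=x^2$. Since $G(J)\sim\mathcal N(0,V(J))$, (i) follows.
\end{proof}

\begin{proof}[\textbf{Justification of Example~\ref{ex}}]
In all cases $\Lambda(t)=-\frac12\log(1-t)$ and $a_nB_n^2\to0$. Take $n$
large, so that $g=1$ on $[-B_n,B_n]$. We check the remaining hypotheses and
show that (i) fails. Then (ii) and (iii) fail by Theorem~\ref{main}.

(a) Here $\E R=\bar H$ and $Q_{n1}=\kappa\,\E N$. The function $\E N-H_1$
vanishes outside $(0,2e_n)$, so for each fixed $t$ it is eventually zero.
Thus Assumptions~\ref{ass}, \eqref{U2} and \eqref{K2} hold. However,
$\E M_n([0,e_n])=a_ne_n/2\to\infty$.

(b) The bound on $\psi'$ makes $H-H_1$ non-decreasing in $t$, so the model is
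well defined. For fixed $t$, the function $H(t|\cdot)$ is constant near $0$
and smooth elsewhere. Also $\E N=H_1$ and $Q_{n1}=\kappa H_1$. Thus
Assumptions~\ref{ass}, \eqref{U1} and \eqref{K2} hold. However, since
$\Lambda'\ge1/2$ and $2\rho\le\theta$,
\[
\E M_n([0,\theta])=a_n\int_0^\theta(\bar H-\E R)\dd\Lambda
\ge\frac{a_n}2\int\psi(y)\dd y\int K(u)\rho(B_nu)^2\dd u ,
\]
and the right side is a positive multiple of $n^{1/6}$.

(c) Here $\E N=H_1$ and $\E R=\bar H$, so Assumptions~\ref{ass}, \eqref{U1}
and \eqref{U2} hold. Moreover $Q_n=\kappa H$ and $Q_{n1}=p\kappa H$, where
$p=\int_{-q}^qK^2/\int K^2$. We have $p>1/2$, because
$\int_{|u|\le q}K^2>K(q)/2>\int_{|u|>q}K^2$. By \eqref{var},
\[
\Var M_n([0,\theta])\to V([0,\theta])
+\kappa\bigl(p-\tfrac12\bigr)\int_0^\theta(1-2\Lambda(t))\dd t .
\]
The last term is positive, since $2\Lambda\le\log2<1$ on $[0,\theta]$.
\end{proof}

\begin{thebibliography}{99}

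\bibitem{Beran} Beran, R. (1981). Nonparametric regression with randomly
censored survival data. Technical report, University of California, Berkeley.

\bibitem{Bill} Billingsley, P. (1999). \emph{Convergence of Probability
Measures}, 2nd ed. Wiley, New York.

\bibitem{BD} Bladt, M. and Dinesen, K. V. (2025). Nonparametric survival
estimation with contaminated and adjudicated events. arXiv:2512.14959.

\bibitem{BF1} Bladt, M. and Furrer, C. (2022). Expert Kaplan--Meier
estimation. arXiv:2206.13120.

\bibitem{BF2} Bladt, M. and Furrer, C. (2023). Conditional Aalen--Johansen
estimation. arXiv:2303.02119.

\bibitem{BC} Breslow, N. and Crowley, J. (1974). A large sample study of the
life table and product limit estimates under random censorship.
\emph{Ann. Statist.} \textbf{2} 437--453.

\bibitem{Dabrowska} Dabrowska, D. M. (1987). Non-parametric regression with
censored survival time data. \emph{Scand. J. Statist.} \textbf{14} 181--197.

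\bibitem{EG} Escobar-Bach, M. and Goudet, O. (2020). Survival estimation for
missing not at random censoring indicators based on copula models.
arXiv:2009.01726.

\bibitem{Gill} Gill, R. D. (1980). \emph{Censoring and Stochastic Integrals}.
Mathematical Centre Tracts 124, Amsterdam.

\bibitem{GJ} Gill, R. D. and Johansen, S. (1990). A survey of
product-integration with a view toward application in survival analysis.
\emph{Ann. Statist.} \textbf{18} 1501--1555.

\bibitem{MZ} Marcus, M. B. and Zinn, J. (1984). The bounded law of the
iterated logarithm for the weighted empirical distribution process in the
non-i.i.d.\ case. \emph{Ann. Probab.} \textbf{12} 335--360.

\bibitem{MU} McKeague, I. W. and Utikal, K. J. (1990). Inference for a
nonlinear counting process regression model. \emph{Ann. Statist.}
\textbf{18} 1172--1187.

\bibitem{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak
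Convergence and Empirical Processes}. Springer, New York.

\end{thebibliography}
\end{document}
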